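# Large Stepsizes Break the √κ Barrier for Regularized Logistic Regression on Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze *gradient descent* (GD) with one fixed stepsize on $\ell_2$-regularized logistic regression with separable data. Wu, Marion and Bartlett (2025) proved that a large stepsize solves this problem in $\widetilde O(\sqrt\kappa)$ steps when the condition number $\kappa$ is at least of order $n^2$, where $n$ is the sample size. We prove convergence theorems that need no relation between $n$ and $\kappa$. In them, the admissible stepsize is set by a doubling property of the number of data points in a halfspace.

For a fixed margin, these theorems give $\widetilde O(\sqrt\kappa)$ steps on every dataset. After a Gaussian perturbation of size $\sigma$ of an arbitrary separable dataset in $\mathbb R^d$, they give $\widetilde O(d/\sigma)$ steps, which is *polylogarithmic in both $\kappa$ and $n$*. A matching construction shows that, in fixed dimension $d\ge3$ and for a small fixed margin, the stepsize threshold for perturbed data is $\widetilde\Theta(\kappa\max\{\sigma,\,1/n,\,1/\sqrt\kappa\})$.

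## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be examples with features in a Hilbert space $\mathbb H$ and labels in $\{\pm1\}$, and write $z_i:=y_ix_i$. Regularized logistic regression asks for the minimizer $w_\lambda$ of

$$
\widetilde L(w):=L(w)+\frac\lambda2\|w\|^2,\qquad L(w):=\frac1n\sum_{i=1}^n\ell(z_i^\top w),\qquad \ell(m):=\ln(1+e^{-m}).
$$

The algorithm studied here is

$$
w_{t+1}:=w_t-\eta\nabla\widetilde L(w_t),\qquad w_0:=0, \tag{GD}
$$

with a stepsize $\eta>0$ that never changes. For bounded features the condition number is $\kappa\asymp1/\lambda$. The textbook guarantees are $\widetilde O(\kappa)$ steps for GD with a small stepsize and $\widetilde O(\sqrt\kappa)$ steps with momentum (Nesterov, 2018).

Wu, Marion and Bartlett (2025), cited below as WMB, showed that momentum can be replaced by a large stepsize when the data are separable. For a fixed margin, their main theorem requires $\lambda\lesssim1/(n\ln n)$ and $\eta\lesssim\min\{1/\sqrt\lambda,\,1/(n\lambda)\}$, and it gives $\widetilde O(\sqrt\kappa+n)$ steps. For general $\lambda$ they obtain $\widetilde O(\kappa^{2/3})$ steps.

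They also show, under a condition on the support vectors, that $w_\lambda$ is locally stable up to $\eta\asymp1/(\lambda\ln(1/\lambda))$. Convergence from the origin with such a stepsize would be far faster than $\sqrt\kappa$. This paper identifies an obstruction to such convergence, namely large tight clusters of examples, and shows that a small amount of noise removes it.

**Contributions.** Treat the margin as a constant.

1. We describe a dataset by two numbers $(\rho,\nu)$: shifting a halfspace by $\rho$ multiplies its empirical mass by at most a constant, up to an additive $\nu$. GD then needs $\widetilde O(1/\rho+\sqrt{\kappa\nu/\rho})$ steps (Theorem 1), and also at most $\widetilde O((1+n\nu)/\rho)$ steps (Theorem 2). Every dataset admits $\rho=\nu=1$, so the rate of WMB is a special case, now without a restriction on $n$.
2. Gaussian noise of size $\sigma$ gives $\rho=\widetilde\Omega(\sigma)$ and $\nu=\widetilde O(d/n)$ for any underlying dataset. Hence **GD needs only $\widetilde O(d/\sigma)$ steps, whatever $n$ and $\lambda$ are** (Theorem 3).
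3. We construct datasets on which GD with a larger stepsize oscillates forever, under every small perturbation (Theorem 4). In fixed dimension, **the resulting upper and lower bounds on the stepsize agree up to logarithms**, jointly in $\sigma$, $n$ and $\lambda$.

**Terminology.** As in WMB, GD is in the *stable phase* at time $\tau$ if $\widetilde L(w_t)$ is nonincreasing for $t\ge\tau$.

**Notation.** Throughout, $0<\lambda\le1/e$ and $\Lambda:=\ln(1/\lambda)\ge1$. In formal statements, $C$ and $\lesssim$ stand for absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln n$, $\Lambda$ and $\ln(1/\varepsilon)$, where $\varepsilon$ is the target error. Their constants and exponents may depend on the parameters declared fixed.

### 1.1 Related work

**Large stepsizes without regularization.** Convergence with an oscillating loss is known as the edge of stability (Cohen et al., 2021). For separable logistic regression with $\lambda=0$, Wu et al. (2024) bounded the oscillating period by $O(\eta+n)$ steps for large $\eta$. Crawshaw and Liu (2026) removed the dependence on $\eta$ in two dimensions. Gong and Li (2026) and Wen et al. (2026) obtained bounds polylogarithmic in $\eta$ in every dimension, and the latter proved a matching lower bound. Musat and Boumal (2026) obtained a bound independent of $\eta$ above a data-dependent threshold.

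These bounds on the oscillating period all grow with $n$. They also do not cover $\lambda>0$, where the iterate must return to a finite minimizer. The counting step in our Theorem 2 adapts the argument of Gong and Li.

**Other stepsize rules and nonseparable data.** Varying stepsizes accelerate GD on general smooth convex problems (Altschuler and Parrilo, 2025) and on separable logistic regression (Zhang et al., 2025; Kale et al., 2026). Our results concern the constant stepsize only. On nonseparable data, GD can settle into cycles (Meng et al., 2024). Chen and Mazumdar (2026) study large stepsizes under a Gaussian design, in a regime where the sample is not separable.

**Smoothed analysis.** Perturbing a worst-case input by Gaussian noise is the model of Spielman and Teng (2004). Blum and Dunagan (2002) applied it to the perceptron, where the noise supplies a margin. Here the margin is given, and the noise serves to spread out clusters. We know of no earlier smoothed analysis of GD with large stepsizes.

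## 2 Spread data allow larger stepsizes

**Assumption 1** (Bounded and separable data). There are $\gamma\in(0,1]$ and a unit vector $w^*$ with $\|z_i\|\le1$ and $z_i^\top w^*\ge\gamma$ for all $i$.

**Definition 1** (Spread). Let $N(u,b):=\#\{i:z_i^\top u\le b\}$. For $\rho\in(0,1]$ and $\nu\ge0$, the data are *$(\rho,\nu)$-spread* if

$$
N(u,b+\rho)\le24\,N(u,b)+n\nu\qquad\text{for all unit vectors }u\text{ and all }b\in\mathbb R .
$$

Every dataset is $(1,1)$-spread, so the definition excludes nothing. The constant 24 is the one produced by our sampling lemma. We write

$$
R:=(\eta+3\Lambda)/\gamma .
$$

### 2.1 Beating Nesterov's rate under general regularization

The following theorem is proved in Appendix A.3.

**Theorem 1** (Convergence on spread data). *Suppose that Assumption 1 holds, that the data are $(\rho,\nu)$-spread, and that*

$$
\eta\lambda\Big(\Lambda+\frac{1+\eta\nu}{\rho}\Big)\le10^{-6}\gamma^3 . \tag{1}
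$$

- ***Phase transition.*** *GD is in the stable phase at time*

$$
\tau:=\min\Big\{\frac{160(\eta+3\Lambda)}{\gamma^3},\ \frac{16\Lambda}{\eta\lambda}\Big\}.
$$

- ***The stable phase.*** *For all $t\ge\tau$,*

$$
\widetilde L(w_t)-\min\widetilde L\le\Big(1+\frac\Lambda\eta\Big)e^{-\eta\lambda(t-\tau)},\qquad \|w_t-w_\lambda\|\le2R\,e^{-\eta\lambda(t-\tau)/2}.
$$

Taking $\eta$ about as large as (1) permits gives the next bound (Appendix A.5).

**Corollary 1** (Step complexity on spread data). *For $(\rho,\nu)$-spread data satisfying Assumption 1, there is a stepsize depending only on $\lambda,\gamma,\rho,\nu$ with the following property. For every $\varepsilon\in(0,1]$, we have $\widetilde L(w_t)-\min\widetilde L\le\|w_t-w_\lambda\|^2\le\varepsilon$ whenever*

$$
t\ge C\bigg(\frac{\Lambda+1/\rho}{\gamma^3}+\sqrt{\frac{\nu}{\gamma^3\rho\lambda}}\bigg)\ln\frac1{\gamma\lambda\varepsilon}.
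$$

**Comparison with WMB.** Fix $\gamma$. With $\rho=\nu=1$, Theorem 1 allows $\eta\asymp1/\sqrt\lambda$ and gives $O(\ln(1/\varepsilon)/\sqrt\lambda)$ steps for every $n$. This answers their question about moderate and large regularization.

The main gain appears when $\nu\ll\rho$. If $\rho$ is a constant and $\nu\lesssim\lambda$, then (1) allows $\eta\asymp1/(\lambda\Lambda)$, which is the order of the local stability threshold. The step complexity is then $O(\ln\kappa\cdot\ln(\kappa/\varepsilon))$.

### 2.2 Polylogarithmic dependence under small regularization

For a finite sample $\nu$ is at least $1/n$, so Corollary 1 is polynomial in $\kappa$ once $\lambda\ll1/n$. The next theorem replaces $\eta\nu$ in (1) by $n\nu$, at the cost of more logarithms. It is proved in Appendix A.4.

**Theorem 2** (Convergence for arbitrarily small $\lambda$). *Suppose that Assumption 1 holds and that the data are $(\rho,\nu)$-spread. Let $p:=\min\{\operatorname{rank}(z_1,\dots,z_n),\lfloor2/\gamma^2\rfloor\}$, and suppose that*

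$$
\eta\lambda\Big(\Lambda+\frac{1+n\nu}{\rho}\Big)\le10^{-6}\gamma^3,\qquad \eta\lambda\le\frac1{16}\Big(\frac{\gamma^2}{7\Lambda}\Big)^{p+1}. \tag{2}
$$

- ***Phase transition.*** *GD is in the stable phase at time $\tau:=17\Lambda/(\eta\lambda)$.*
- ***The stable phase.*** *For all $t\ge\tau$, we have $\|w_t-w_\lambda\|\le2R\,e^{-\eta\lambda(t-\tau)/2}$.*

**Corollary 2** (Step complexity for arbitrarily small $\lambda$). *With the largest stepsize satisfying (2), the conclusion of Corollary 1 holds whenever*

$$
t\ge C\bigg(\frac{1+n\nu}{\gamma^3\rho}+\Big(\frac{7\Lambda}{\gamma^2}\Big)^{p+1}\bigg)\ln\frac1{\gamma\lambda\varepsilon}.
$$

**A limitation.** Our conditions contain $\gamma^3$ where those of WMB contain $\gamma^2$. Their bound can therefore be better when the margin is small and only $\rho=\nu=1$ is available. Also, Theorem 2 is useful only when the rank or $1/\gamma$ is moderate. Theorem 1 is polynomial in all parameters.

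### 2.3 Technical overview

**The difficulty.** The first step takes GD to distance about $\eta$ from the origin, whereas $\|w_\lambda\|\le2\Lambda/\gamma$. Regularization then pulls the iterate back. During this return, a few misclassified examples can push the decision boundary across a large cluster. The resulting gradient throws the iterate out again, and Theorem 4 shows that this can repeat forever.

We do not try to prove that the objective decreases during the return. We prove that each step stays short *relative to the norm of the iterate*.

**A nearby point with a small gradient.** The main tool holds for every differentiable convex function and uses no smoothness bound.

**Lemma 1** (Shadow point). *Let $f:\mathbb H\to\mathbb R$ be convex and differentiable, and let $s<t$. Suppose that $w_{k+1}=w_k-\nabla f(w_k)$ and $\|\nabla f(w_k)\|\le M$ for $s\le k<t$. For every integer $h\ge1$ there is a point $u$ with*

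$$
\|u-w_t\|\le M\sqrt h,\qquad \|\nabla f(u)\|\le\|\nabla f(w_s)\|+\frac{2M}{\sqrt h}.
$$

Neither bound depends on $t-s$. The proof (Appendix A.2) compares GD with the proximal point method. It uses a discrete form of the regularizing estimate of Brézis (1971); see also Güler (1991). Measuring progress at a nearby, nearly stationary point follows Davis and Drusvyatskiy (2018). Working backwards from the last iterate is in the spirit of Shamir and Zhang (2013).

**Idea of Theorem 1.** Suppose that GD took one very short step, and that all later steps had length at most $M\ll\rho\|w_t\|$. Lemma 1, applied to $f=\eta\widetilde L$, gives a point within $\rho\|w_t\|$ of $w_t$ at which the step would be much shorter than $M$. Spread transfers this bound back to $w_t$ with the loss of a constant factor, which closes an induction.

While steps are short in this sense, a discounted version of the perceptron argument (Novikoff, 1962) shows that $\|w_t\|$ decays geometrically. Once $\|w_t\|\lesssim\gamma/(\eta\lambda)$, a very short step puts GD in a region of low curvature that it never leaves.

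**Idea of Theorem 2.** We stop the same argument earlier, at norm about $1/(n\lambda)$. At that point most recent iterates classify all examples correctly. A counting argument shows that one of them has $L(w_t)\le1/(4\eta)$, and this inequality persists.

## 3 Benefits of large stepsizes on perturbed data

**Assumption 2** (Gaussian perturbation). Let $n\ge2$ and $\delta\in(0,1)$. The *base dataset* $(\bar x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\{\pm1\}$ is arbitrary, subject to $\|\bar x_i\|\le1/2$ and $y_i\bar x_i^\top w^*\ge2\gamma$ for a unit vector $w^*$. The features are $x_i=\bar x_i+\sigma\xi_i$, with independent $\xi_i\sim\mathcal N(0,I_d)$ and

$$
0<\sigma\le\min\Big\{\frac1{4\sqrt d},\ \frac{\gamma}{\sqrt{2\ln(4n/\delta)}}\Big\}.
$$

The upper bound on $\sigma$ serves only to keep the data bounded and separable. Both results of this section are proved in Appendix B.

**Theorem 3** (Smoothed step complexity). *Under Assumption 2, let $D:=d\ln n+\ln(1/\delta)$ and $p:=\min\{d,\lfloor2/\gamma^2\rfloor\}$. With probability at least $1-\delta$, Assumption 1 holds and the data are $(\sigma/\sqrt{8\ln n},\,CD/n)$-spread.*

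*On this event, for every $\lambda$, GD with a stepsize depending only on $\lambda,\gamma,\sigma,n,d,\delta$ has error at most $\varepsilon\in(0,1]$ for all $t\ge C\min\{T_1,T_2\}\ln\frac1{\gamma\lambda\varepsilon}$, where*

$$
T_1:=\frac1{\gamma^3}\Big(\Lambda+\frac{\sqrt{\ln n}}\sigma\Big)+\sqrt{\frac{D\sqrt{\ln n}}{\gamma^3\sigma\,n\lambda}},\qquad T_2:=\frac{D\sqrt{\ln n}}{\gamma^3\sigma}+\Big(\frac{7\Lambda}{\gamma^2}\Big)^{p+1}.
$$

For fixed $\gamma$ and $\delta$, we have $T_2=\widetilde O(d/\sigma)$ for all $n$ and $\lambda$. For the statistical choice $\lambda=1/n$, the bound $T_1$ is polynomial in $d$, $1/\sigma$, $1/\gamma$ and $\ln(n/\delta)$. For that choice, WMB prove $\widetilde O(n^{2/3})$ steps, and the guarantee for Nesterov's method is $\widetilde O(\sqrt n)$.

**A fixed distribution.** Gaussian noise must shrink slowly with $n$ to preserve the margin. Bounded noise does not have to.

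**Corollary 3** (Bounded noise). *Let $(\bar x,y)$ have any distribution on $\mathbb R^d\times\{\pm1\}$ with $\|\bar x\|\le1/2$ and $y\bar x^\top w^*\ge2\gamma$ almost surely. Let $x=\bar x+\sigma\xi$, where $0<\sigma\le\gamma$ and $\xi$ is independent and uniform on the unit ball. Fix $d,\sigma,\gamma,\delta$, draw $n\ge3$ independent examples, and set $\lambda=1/n$. With probability at least $1-\delta$, GD with a suitable constant stepsize has $\|w_t-w_\lambda\|^2\le\varepsilon$ after $\widetilde O(n^{2/(d+3)})$ steps.*

This distribution is bounded and separable. By Section 3 of WMB, the iterate obtained with $\varepsilon=1/\mathrm{poly}(n)$ has population risk $\widetilde O(1/(\gamma^2n))$ with high probability. The exponent $2/(d+3)$ is below $1/2$ for every $d\ge2$.

*Table 1. Step complexities for a fixed margin, up to logarithmic factors.*

| method | separable data | $\lambda$ | steps |
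|---|---|---|---|
| GD, small stepsize | any | any | $\kappa$ |
| Nesterov's momentum | any | any | $\sqrt\kappa$ |
| GD (WMB) | any | $\lesssim1/n^2$ | $\sqrt\kappa$ |
| GD (WMB) | any | $\lesssim1$ | $\kappa^{2/3}$ |
| GD (Corollary 1) | $(\rho,\nu)$-spread | any | $1/\rho+\sqrt{\kappa\nu/\rho}$ |
| GD (Theorem 3) | Gaussian noise | any | $d/\sigma$ |
| GD (Corollary 3) | fixed bounded noise | $1/n$ | $\kappa^{2/(d+3)}$ |

## 4 The stepsize threshold for perturbed data

The dependence on $\sigma$ cannot be removed. The next theorem and its corollary are proved in Appendix C.

**Theorem 4** (Oscillation that survives perturbation). *Let $d\ge3$, $\zeta\ge0$ and $\gamma_0:=1/1100$. Suppose that*

$$
\max\Big\{10^5\zeta,\ \frac1n,\ 8\sqrt{\lambda\Lambda}\Big\}\le\eta\lambda\le10^{-4}.
$$

*There is a base dataset of $n$ points in $\mathbb R^d$, with norms at most $1/2$ and margin at least $2\gamma_0$, with the following property. For all features with $\|x_i-\bar x_i\|\le\zeta$, GD satisfies $\widetilde L(w_t)-\min\widetilde L\ge1$ for every $t\ge1$.*

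Under Assumption 2, call a stepsize *safe* if, for every base dataset, GD converges to $w_\lambda$ with probability at least $1-\delta$. Let $\eta_\star$ be the supremum of those $\bar\eta$ for which all stepsizes in $(0,\bar\eta]$ are safe.

**Corollary 4** (The threshold). *Fix $d\ge3$, $\gamma\le\gamma_0$ and $\delta<1/2$. For all $n,\lambda$ and all $\sigma$ allowed by Assumption 2,*

$$
\eta_\star=\widetilde\Theta\Big(\frac1\lambda\max\Big\{\sigma,\ \frac1n,\ \sqrt\lambda\Big\}\Big).
$$

The stepsize also limits the rate of convergence. By Lemmas 2 and 4 below, $\|\nabla^2\widetilde L\|\le7\lambda\Lambda/\gamma^2$ within distance one of $w_\lambda$. In that ball, $\|w_{t+1}-w_\lambda\|\ge(1-7\eta\lambda\Lambda/\gamma^2)\|w_t-w_\lambda\|$. So, for a fixed margin, the exponent $\eta\lambda$ in our theorems is sharp up to one logarithm.

## 5 Concluding remarks

The $\sqrt\kappa$ rate of GD with a large constant stepsize reflects datasets with tight clusters. When halfspace counts grow gradually, as they do after a small random perturbation, the same algorithm is much faster, and its dependence on $\kappa$ and $n$ can be polylogarithmic.

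We have not determined the optimal dependence on $\gamma$, on $d$, or on the logarithms. The dataset in Theorem 4 depends on $\eta$, so that theorem does not limit stepsizes tuned to the individual dataset. Finally, Lemma 1 uses only convexity, and it may help to analyze other losses in regimes where the descent lemma fails.

## A Upper bounds

Assumption 1 is in force, and $\theta:=\eta\lambda\le1/2$. Define

$$
G(w):=\frac1n\sum_{i=1}^n\frac1{1+e^{z_i^\top w}},\qquad a_t:=\eta G(w_t),\qquad \Delta_t:=w_{t+1}-w_t .
$$

The function $G$ is the gradient potential used by Wu et al. (2024). The vector $u_t:=-\nabla L(w_t)/G(w_t)$ is a convex combination of the $z_i$, and

$$
w_{t+1}=(1-\theta)w_t+a_tu_t .
$$

Let $S_0:=0$ and $S_{t+1}:=(1-\theta)S_t+a_t$. Since $\|u_t\|\le1$ and $u_t^\top w^*\ge\gamma$,

$$
\gamma S_t\le\|w_t\|\le S_t,\qquad \|\Delta_t\|\le a_t+\theta S_t. \tag{3}
$$

### A.1 Basic lemmas

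**Lemma 2** (Properties of the loss). *For all $w,v\in\mathbb H$ and $m,m'\in\mathbb R$:*

1. *$\gamma G(w)\le\|\nabla L(w)\|\le G(w)\le1$ and $\|\nabla^2L(w)\|\le G(w)\le L(w)$.*
2. *$G(v)\le e^{\|v-w\|}G(w)$ and $\ell(m')\le e^{|m'-m|}\ell(m)$.*
3. *If $z_i^\top w\ge0$ for all $i$, then $L(w)\le2G(w)$.*
4. *$\langle-\nabla L(w),w\rangle\le\Lambda(G(w)+\lambda)$.*

*Proof.* Parts 1 and 2 follow from Assumption 1, from $|\ell'(m)|=1/(1+e^m)$, and from $\ell''\le|\ell'|\le\ell$. Part 3 follows from $\ell(m)\le e^{-m}\le2|\ell'(m)|$ for $m\ge0$.

For part 4, if $m\le\Lambda$ then $m|\ell'(m)|\le\Lambda|\ell'(m)|$. If $m>\Lambda\ge1$ then $m|\ell'(m)|\le me^{-m}\le\Lambda\lambda$. Average over $m=z_i^\top w$. ∎

The next lemma is the only place where Definition 1 is used directly.

**Lemma 3** (Comparison of nearby points). *If the data are $(\rho,\nu)$-spread and $\|u-w\|\le\rho\|w\|$, then $G(w)\le24G(u)+\nu$.*

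*Proof.* We may assume $w\ne0$. Let $\chi$ be a random variable with $\mathbb P(\chi\ge m)=1/(1+e^m)$. Definition 1 in the direction $w/\|w\|$ gives

$$
nG(w)=\mathbb E\,\#\{i:z_i^\top w\le\chi\}\le24\,\mathbb E\,\#\{i:z_i^\top w\le\chi-\rho\|w\|\}+n\nu .
$$

If $z_i^\top w\le\chi-\rho\|w\|$, then $z_i^\top u\le\chi$. So the last expectation is at most $nG(u)$. ∎

**Lemma 4** (Norm bounds and a potential). *For all $t$, we have $\|w_t\|\le R$ and $\|w_t-w_\lambda\|\le2R$. Also $\|w_\lambda\|\le2\Lambda/\gamma$ and $G(w_\lambda)\le2\lambda\Lambda/\gamma^2$. The quantity $V_t:=\|w_t\|^2-\gamma^2S_t^2/2$ satisfies $\gamma^2S_t^2/2\le V_t\le R^2$ and*

$$
V_{t+1}\le(1-\theta)^2V_t+a_t\Big(a_t+2\Lambda-\frac{\gamma^2}2S_t\Big)+2\theta\Lambda. \tag{4}
$$

*Proof.* Expanding the update and using Lemma 2(4),

$$
\|w_{t+1}\|^2\le(1-\theta)^2\|w_t\|^2+a_t(a_t+2\Lambda)+2\theta\Lambda. \tag{5}
$$

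Since $\theta\le1/2$, we have $S_{t+1}^2\ge(1-\theta)^2S_t^2+a_tS_t$. Together with (5), this gives (4).

Unroll (5), using $(1-\theta)^2\le1-\theta$ and $a_t\le\eta$. Then apply (3):

$$
\|w_t\|^2\le(\eta+2\Lambda)S_t+2\Lambda\le\frac{\eta+2\Lambda}\gamma\|w_t\|+2\Lambda .
$$

For $b,c>0$, the inequality $x^2\le bx+c$ implies $x\le b+c/b$. Hence $\|w_t\|\le(\eta+2\Lambda)/\gamma+1\le R$. The bounds on $V_t$ follow from this and (3).

Finally, $\lambda w_\lambda=-\nabla L(w_\lambda)$, so $G(w_\lambda)\le\lambda\|w_\lambda\|/\gamma$. Lemma 2(4) then gives $\|w_\lambda\|^2\le\Lambda\|w_\lambda\|/\gamma+\Lambda$. Thus $\|w_\lambda\|\le2\Lambda/\gamma\le R$, and the remaining claims follow. ∎

Call step $t$ *flat* if $\eta G\le1/2$ on the segment $[w_t,w_{t+1}]$. The first two conclusions below are standard and also appear in WMB.

**Lemma 5** (Flat steps contract). *If step $t$ is flat, then*

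$$
\widetilde L(w_{t+1})-\min\widetilde L\le(1-\theta)\big(\widetilde L(w_t)-\min\widetilde L\big),
$$

$$
\|w_{t+1}-w_\lambda\|^2\le(1-\theta)\|w_t-w_\lambda\|^2,\qquad \|\Delta_{t+1}\|\le(1-\theta)\|\Delta_t\|.
$$

*Proof.* On the segment, $\theta I\preceq\eta\nabla^2\widetilde L\preceq I$. Hence $\widetilde L(w_{t+1})\le\widetilde L(w_t)-\frac\eta2\|\nabla\widetilde L(w_t)\|^2$. The first claim follows from $\|\nabla\widetilde L\|^2\ge2\lambda(\widetilde L-\min\widetilde L)$.

The same descent inequality and strong convexity give

$$
\|w_{t+1}-w_\lambda\|^2\le(1-\theta)\|w_t-w_\lambda\|^2+2\eta\big(\widetilde L(w_\lambda)-\widetilde L(w_{t+1})\big),
$$

which proves the second claim. For the third, $\Delta_{t+1}=(I-\eta H)\Delta_t$, where $H$ is the average of $\nabla^2\widetilde L$ over the segment. ∎

### A.2 Shadow points and the return of the iterates

*Proof of Lemma 1.* We first treat one block of steps $j,\dots,j+m-1$ inside $[s,t)$. We claim that there is a point $v$ with

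$$
\|v-w_{j+m}\|^2\le mM^2,\qquad \|\nabla f(v)\|^2\le\|\nabla f(u)\|^2+\frac{\|u-w_j\|^2}{m^2}\quad\text{for all }u. \tag{6}
$$

Set $v_0:=w_j$ and $v_k:=\arg\min_x\{f(x)+\frac12\|x-v_{k-1}\|^2\}$. Then $q_k:=\nabla f(v_k)=v_{k-1}-v_k$ for $k\ge1$. We take $v:=v_m$.

*Distance.* Let $e_k:=w_{j+k}-v_k$, $g:=\nabla f(w_{j+k})$ and $q:=q_{k+1}$. Then $e_{k+1}=e_k-(g-q)$. Monotonicity of $\nabla f$ gives $\langle g-q,e_k+q\rangle\ge0$. Therefore

$$
\|e_{k+1}\|^2\le\|e_k\|^2+2\langle g-q,q\rangle+\|g-q\|^2=\|e_k\|^2+\|g\|^2-\|q\|^2 .
$$

Since $e_0=0$, the first part of (6) follows.

*Gradient.* Monotonicity gives $\langle q_k-q_{k+1},q_{k+1}\rangle\ge0$, so $\|q_k\|$ is nonincreasing. Convexity gives $f(v_k)\ge f(v_{k+1})+\|q_{k+1}\|^2$. Hence, for $1\le k\le m$,

$$
f(v_m)+(m-k)\|q_m\|^2-f(u)\le f(v_k)-f(u)\le\langle q_k,v_k-u\rangle=\frac{\|v_{k-1}-u\|^2-\|v_k-u\|^2-\|q_k\|^2}2 .
$$

Summing over $k$ and using $\|q_k\|\ge\|q_m\|$,

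$$
m^2\|q_m\|^2\le\|v_0-u\|^2-\|v_m-u\|^2+2m\big(f(u)-f(v_m)\big).
$$

The last term is at most $2m\|\nabla f(u)\|\|u-v_m\|\le m^2\|\nabla f(u)\|^2+\|u-v_m\|^2$. This proves (6).

*Chaining.* Cut $[s,t)$, starting from its right end, into blocks of lengths $h,2h,4h,\dots$. The earliest block may be shorter than prescribed. Apply (6) to the blocks in chronological order.

For the earliest block take $u=w_s$, so that its output has gradient norm at most $\|\nabla f(w_s)\|$. For every later block take $u$ to be the output of the preceding block. A block of length $2^ih$ is preceded by one of length at most $2^{i+1}h$. It therefore raises the squared gradient norm by at most

$$
\frac{2^{i+1}hM^2}{(2^ih)^2}=\frac{2M^2}{2^ih}.
$$

These terms sum to at most $4M^2/h$. The last block has length at most $h$, so its output has both required properties. ∎

**Lemma 6** (Return). *Let the data be $(\rho,\nu)$-spread. Suppose that*

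$$
\theta\le10^{-6}\gamma^3\rho,\qquad B\ge\frac{10^4}{\gamma^2}\Big(\Lambda+\frac{\eta\nu}\rho\Big),
$$

*and let $Q:=1+R/(\gamma B)$. For every integer $t_0\ge0$ there is a time $s\in[t_0,\,t_0+8\theta^{-1}\ln Q]$ with $S_s\le B$ and $a_s\le2\theta B$.*

*Proof.* Call $t$ *calm* if $a_t\le2\theta\max\{S_t,B\}$. We look for a calm time with $S_t\le B$.

*Step 1: a first calm time.* If $t$ is not calm, then $S_{t+1}\ge S_t+\theta\max\{S_t,B\}$, so

$$
S_{t+1}+B\ge(1+\theta/2)(S_t+B).
$$

By (3) and Lemma 4, $S_t+B\le QB$ for all $t$. Since $\ln(1+\theta/2)\ge\theta/3$, the first calm time $s_0\ge t_0$ satisfies $s_0\le t_0+3\theta^{-1}\ln Q$. If $S_{s_0}\le B$, we are done.

Otherwise $Q\ge2$. Let $s_1\le\infty$ be the first calm time after $s_0$ with $S_{s_1}\le B$. At a calm time $t\in[s_0,s_1)$ we have $S_t>B$ and $S_{t+1}\ge S_t/2$. At the other times $S_t$ increases. Hence $S_t\ge B/2$ for $s_0\le t\le s_1$.

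*Step 2: steps stay short.* Put $\alpha:=\gamma^2\rho/1300$. The hypotheses give $\theta\le0.0013\gamma\alpha$ and $\eta\nu\le0.13\alpha B$. We prove by induction that

$$
a_t\le\alpha S_t\qquad\text{for }s_0\le t<s_1. \tag{7}
$$

If $t$ is calm, then $a_t\le2\theta S_t\le\alpha S_t$.

Otherwise, let $s\in[s_0,t)$ be the last calm time before $t$. Then $S_s/2\le S_{s+1}\le\dots\le S_t$. By (3) and the induction hypothesis,

$$
\|\Delta_s\|\le3\theta S_s\le6\theta S_t,\qquad \|\Delta_k\|\le(\alpha+\theta)S_k\le3\alpha S_t\quad(s\le k<t).
$$

Apply Lemma 1 with $f=\eta\widetilde L$, $M=3\alpha S_t$ and $h=\lceil432/\gamma\rceil^2$. It gives a point $u$ with

$$
\|u-w_t\|\le\frac{1299\,\alpha}\gamma S_t\le\rho\gamma S_t\le\rho\|w_t\|,\qquad \eta\|\nabla\widetilde L(u)\|\le\Big(6\theta+\frac{\gamma\alpha}{72}\Big)S_t .
$$

In particular $\|u\|\le2S_t$. By Lemma 2(1),

$$
\gamma\eta G(u)\le\eta\|\nabla\widetilde L(u)\|+\theta\|u\|\le\Big(8\theta+\frac{\gamma\alpha}{72}\Big)S_t .
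$$

Lemma 3 and $B\le2S_t$ now give

$$
a_t\le24\eta G(u)+\eta\nu\le\Big(\frac{192\,\theta}\gamma+\frac\alpha3+0.26\alpha\Big)S_t\le\alpha S_t .
$$

This proves (7).

*Step 3: the potential contracts.* Let $s_0\le t<s_1$. We have $2\Lambda\le4\cdot10^{-4}\gamma^2S_t$. With (7), this makes the middle term of (4) nonpositive. Also $V_t\ge\gamma^2B^2/8\ge4\Lambda$. Therefore

$$
V_{t+1}\le\big((1-\theta)^2+\theta/2\big)V_t\le(1-\theta)V_t .
$$

It follows that $\gamma^2B^2/8\le R^2e^{-\theta(t-s_0)}$ for every finite $t\in[s_0,s_1]$. So $s_1-s_0\le\theta^{-1}\ln(8Q^2)\le5\theta^{-1}\ln Q$. ∎

### A.3 Proof of Theorem 1

Take $B:=\gamma/(20\theta)$. Condition (1) implies both hypotheses of Lemma 6. Since $\eta\le1/\lambda$ and $\Lambda\le1/\lambda$,

$$
Q-1=\frac{20\theta(\eta+3\Lambda)}{\gamma^3}\le\frac1\lambda .
$$

Thus $\ln Q\le\min\{Q-1,2\Lambda\}$, and $8\theta^{-1}\ln Q\le\tau$. Lemma 6 with $t_0=0$, together with (3), gives a time $s\le\tau$ with $\|w_s\|\le B$ and $\|\Delta_s\|\le3\theta B=0.15\gamma$.

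We show by induction that every step $t\ge s$ is flat. Suppose that steps $s,\dots,t-1$ are flat. By Lemma 5, $\|\Delta_k\|\le3\theta B(1-\theta)^{k-s}$ for $s\le k\le t$. Summing gives $\|w_t\|\le4B$. Hence

$$
\gamma a_t\le\eta\|\nabla L(w_t)\|\le\|\Delta_t\|+\theta\|w_t\|\le7\theta B=0.35\gamma .
$$

By Lemma 2(2), $\eta G\le0.35e^{0.15}<1/2$ on $[w_t,w_{t+1}]$. So step $t$ is flat.

Lemma 5 now gives monotonicity and both contraction rates from time $s$ on. The initial values satisfy $\|w_s-w_\lambda\|\le2R$ and, by convexity,

$$
\widetilde L(w_s)-\min\widetilde L\le\frac{\|\Delta_s\|}\eta\|w_s-w_\lambda\|\le\frac{0.3(\eta+3\Lambda)}\eta\le1+\frac\Lambda\eta .\qquad∎
$$

### A.4 Proof of Theorem 2

**Lemma 7** (Small loss persists). *Suppose that $\eta\ge n$ and $\theta\Lambda\le\gamma^2/400$. If $\eta L(w_t)\le1/4$, then step $t$ is flat and $\eta L(w_{t+1})\le1/4$.*

*Proof.* Put $x:=\eta L(w_t)$ and $m_i:=z_i^\top w_t$. Since $\ell(m_i)\le nL(w_t)<\ln2$, every $m_i$ is positive. Lemma 2 gives $\gamma x/2\le\eta\|\nabla L(w_t)\|\le1/4$.

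For $\omega\in[0,1]$, let

$$
w':=w_t-\omega\eta\nabla L(w_t),\qquad v:=w'-\omega\theta w_t=w_t+\omega\Delta_t .
$$

On $[w_t,w']$ we have $\eta\|\nabla^2L\|\le e^{1/4}/4\le1$. Taylor's theorem gives

$$
\eta L(w')\le x-\frac\omega2\eta^2\|\nabla L(w_t)\|^2\le x-\frac{\omega\gamma^2x^2}8 .
$$

If $m_i\le2\Lambda$, then Lemma 2(2) gives $\ell(z_i^\top v)\le e^{2\theta\Lambda}\ell(z_i^\top w')\le(1+4\theta\Lambda)\ell(z_i^\top w')$. If $m_i>2\Lambda$, then $z_i^\top v\ge\Lambda-1/4$, so $\ell(z_i^\top v)\le2\lambda$. Therefore

$$
\eta L(v)\le(1+4\theta\Lambda)\eta L(w')+2\theta\le x-\frac{\omega\gamma^2x^2}8+3\theta\Lambda .
$$

The right side is at most $1/2$, so the step is flat. It is also increasing in $x\in[0,1/4]$. At $\omega=1$ it is therefore at most $1/4-\gamma^2/128+3\theta\Lambda\le1/4$. ∎

Call a time $k$ *separating* if $z_i^\top w_k\ge0$ for all $i$. The next lemma carries the approach of Gong and Li (2026) over to $\lambda>0$. The use of averaged update directions, and the bound on how many of them can have small pairwise inner products, are theirs.

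**Lemma 8** (Counting). *Let $\theta\le1/8$, $m\le\min\{s,1/(2\theta)\}$ and $W:=\{s-m,\dots,s-1\}$. Suppose that $S_s\le1/\lambda$ and that $a_k>1/8$ for all $k\in W$. Then $W$ contains at most $33\Lambda(7\Lambda/\gamma^2)^p$ separating times.*

*Proof.* Put $\hat w_k:=(1-\theta)^{s-k}w_k$ and $c_k:=(1-\theta)^{s-1-k}a_k$. Since $(1-\theta)^m\ge1/2$, for $k\in W$ we have

$$
\hat w_{k+1}=\hat w_k+c_ku_k,\qquad c_k\ge\frac1{16},\qquad \sum_{j\in W}c_j\le S_s\le\frac1\lambda .
$$

Lemma 2(4) gives $u_k^\top w_k\le\Lambda(1+\theta/a_k)\le2\Lambda$, and hence $u_k^\top\hat w_k\le2\Lambda$. If $j$ is separating, then $u_k^\top\hat w_j\ge0$ for all $k$.

Define the clock $A_k:=\sum_{j\in W,\,j<k}c_j$. Let $X$ consist of every $\lceil32\Lambda\rceil$-th separating time in $W$, starting with the first. The clock values of distinct elements of $X$ differ by at least $2\Lambda$. It suffices to prove $|X|\le(7\Lambda/\gamma^2)^p$.

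Let $b:=4/\gamma^2$. A *$q$-chain* is a sequence $s_1<\dots<s_q<t$ in $X$ whose gaps $g_j:=A_t-A_{s_j}$ satisfy $g_j\ge bg_{j+1}$ for all $j<q$.

*Every $q$-chain has $q\le p$.* The vector $D_j:=(\hat w_t-\hat w_{s_j})/g_j$ is a convex combination of the $u_k$ with $s_j\le k<t$. So $\|D_j\|\le1$ and $D_j^\top w^*\ge\gamma$. For $j<i$ and $s_i\le k<t$,

$$
g_j\,u_k^\top D_j=u_k^\top(\hat w_t-\hat w_k)+u_k^\top\hat w_k-u_k^\top\hat w_{s_j}\le g_i+2\Lambda\le2g_i .
$$

Averaging over $k$ gives $D_i^\top D_j\le2/b=\gamma^2/2$. Hence $q^2\gamma^2\le\|\sum_jD_j\|^2\le q+q^2\gamma^2/2$, so $q\le2/\gamma^2$.

Suppose that the $D_j$ were linearly dependent. Since all $D_j^\top w^*$ are positive, a dependence has coefficients of both signs. It can be written as $v=\sum_{i\in I}\beta_iD_i=\sum_{j\in J}\beta_jD_j$, with $I,J$ disjoint and nonempty and with positive coefficients. Let $\beta_I,\beta_J$ be the two coefficient sums. Then

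$$
\gamma^2\beta_I\beta_J\le(v^\top w^*)^2\le\|v\|^2\le\gamma^2\beta_I\beta_J/2,
$$

which is impossible. So $q$ is at most the rank of the data, and $q\le p$.

*Sets without long chains are small.* We show by induction on $q$ that a set $Y\subseteq X$ with no $(q+1)$-chain has at most $(7\Lambda/\gamma^2)^q$ elements. Any two elements form a 1-chain, which settles $q=0$.

For $q\ge1$, let $k_0:=\min Y$ and split the remaining elements into shells

$$
Y_i:=\{k\in Y:(1+1/b)^i\le A_k-A_{k_0}<(1+1/b)^{i+1}\},\qquad i\ge0 .
$$

These clock differences lie in $[1,1/\lambda]$. So at most $1+(b+1)\Lambda\le6\Lambda/\gamma^2$ shells are nonempty. Clock values within $Y_i$ differ by at most $(1+1/b)^i/b$. A $q$-chain in $Y_i$ would therefore extend to a $(q+1)$-chain by prepending $k_0$.

Thus no shell contains a $q$-chain, and

$$
|Y|\le1+\frac{6\Lambda}{\gamma^2}\Big(\frac{7\Lambda}{\gamma^2}\Big)^{q-1}\le\Big(\frac{7\Lambda}{\gamma^2}\Big)^q .
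$$

Taking $Y=X$ and $q=p$ finishes the proof. ∎

*Proof of Theorem 2.* If $\eta\le n$, then (2) implies (1), and Theorem 1 applies. Assume $\eta>n$, and put

$$
B:=\frac1{40n\lambda}=\frac\eta{40n\theta},\qquad m:=\Big\lfloor\frac1{2\theta}\Big\rfloor\ge\frac{0.4}\theta .
$$

The first condition in (2) implies both hypotheses of Lemma 6. Also $Q-1\le40\theta(\eta+3\Lambda)/\gamma^2\le1/\lambda$. Lemma 6 with $t_0=m$ gives a time $s$ with $m\le s\le m+16\Lambda/\theta\le\tau$ and $S_s\le B$.

On $W:=\{s-m,\dots,s-1\}$ we have $\sum_{k\in W}a_k\le2S_s\le2B$. A time that is not separating has $a_k>\eta/(2n)>1/2$. So $W$ contains at most $4nB/\eta=0.1/\theta$ such times, and at least $0.3/\theta$ separating times.

If $a_k>1/8$ throughout $W$, Lemma 8 gives $1/\theta\le110\Lambda(7\Lambda/\gamma^2)^p$. This contradicts the second condition in (2). Hence some $k\in W$ has $a_k\le1/8$. This time is separating, so $\eta L(w_k)\le1/4$ by Lemma 2(3).

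By Lemma 7, all steps from $k$ on are flat. Lemmas 4 and 5 give the conclusions. ∎

### A.5 Proofs of Corollaries 1 and 2

The objective is 2-smooth, so $\widetilde L(w)-\min\widetilde L\le\|w-w_\lambda\|^2$. In both theorems, $\tau\le17\Lambda/\theta$ and $R\le4/(\gamma\lambda)$. Hence $\|w_t-w_\lambda\|^2\le\varepsilon$ for $t\ge C\theta^{-1}\ln\frac1{\gamma\lambda\varepsilon}$.

For Corollary 1, choose $\eta$ so that

$$
\frac1\theta=\max\bigg\{\frac{2\cdot10^6(\Lambda+1/\rho)}{\gamma^3},\ \sqrt{\frac{2\cdot10^6\,\nu}{\gamma^3\rho\lambda}}\bigg\}.
$$

Then (1) holds, because $\theta\eta=\theta^2/\lambda$. For Corollary 2, read $1/\theta$ off (2) and use $\Lambda/\gamma^3\le(7\Lambda/\gamma^2)^{p+1}$. ∎

## B Perturbed data

### B.1 From distributions to samples

**Lemma 9** (Samples inherit spread). *Let $n\ge2$, $\rho\in(0,1]$, and let $z_1,\dots,z_n\in\mathbb R^d$ be independent. Suppose that*

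$$
\mathbb P(z_i^\top u\le b+\rho)\le2\,\mathbb P(z_i^\top u\le b)+\nu_0
$$

*for all $i$, all unit vectors $u$ and all $b$. With probability at least $1-\delta/2$, the data are $(\rho,\,3\nu_0+CD/n)$-spread, where $D=d\ln n+\ln(1/\delta)$.*

*Proof.* We use the symmetrization method of Vapnik and Chervonenkis (1971). For a closed halfspace $H$, let $N(H)$ count the points in $H$, let $\mu(H):=\mathbb EN(H)$, and let $N'(H)$ be the count for an independent copy $(z_i')$ of the sample. For $k>0$, let $\mathcal E$ be the event that

$$
N(H)\le3\mu(H)+k+2\quad\text{and}\quad\mu(H)\le4N(H)+2k+2\qquad\text{for all }H. \tag{8}
$$

For a fixed $H$, the variance of $N'$ is at most $\mu$. By Chebyshev's inequality, $|N'-\mu|\le\sqrt{2\mu}\le\mu/2+1$ with probability at least $1/2$. If this holds for an $H$ that violates (8), then $N>2N'+k$ or $N'>2N+k$. By symmetry,

$$
\mathbb P(\mathcal E^c)\le4\,\mathbb P\big(\exists H:\ N(H)-2N'(H)>k\big).
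$$

Swapping each pair $z_i,z_i'$ independently with probability $1/2$ does not change the joint law. Condition on the $2n$ points. Halfspaces have VC dimension $d+1$, so they cut out at most $(2n+1)^{d+1}$ subsets.

For each such subset, the expectation of $(3/2)^{N-2N'}$ over the swaps is a product of factors equal to $1$, $2/3$ or $35/36$. It is thus at most one. Markov's inequality and a union bound give

$$
\mathbb P(\mathcal E^c)\le4(2n+1)^{d+1}(2/3)^k,
$$

which is at most $\delta/2$ for some $k\lesssim D$.

Let $H=\{z:z^\top u\le b\}$ and $H^+=\{z:z^\top u\le b+\rho\}$. On $\mathcal E$,

$$
N(H^+)\le3\big(2\mu(H)+n\nu_0\big)+k+2\le24N(H)+3n\nu_0+13k+14 .\qquad∎
$$

### B.2 Proof of Theorem 3

Let $r:=\sqrt{2\ln(4n/\delta)}$. Each of the events $\|\xi_i\|>\sqrt d+r$ and $y_i\xi_i^\top w^*<-r$ has probability at most $e^{-r^2/2}=\delta/(4n)$. We have $\sigma r\le\gamma\le1/4$ and $\sigma\sqrt d\le1/4$. So Assumption 1 holds with probability at least $1-\delta/2$.

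Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $A:=\sqrt{2\ln n}\ge1$ and $h:=1/(2A)$. For $x\ge-A$,

$$
\frac{\phi(x)}{\phi(x-h)}=e^{-xh+h^2/2}\le e^{5/8}<2 .
$$

Integrating gives $\Phi(b+h)\le2\Phi(b)+\Phi(-A)\le2\Phi(b)+1/n$ for all $b$.

For a unit vector $u$, the variable $z_i^\top u$ is normal with variance $\sigma^2$. Lemma 9 therefore applies with $\rho=\sigma h=\sigma/\sqrt{8\ln n}$ and $\nu_0=1/n$. Corollaries 1 and 2 give the bounds $T_1$ and $T_2$. In Corollary 2 we may use the stated $p$, since increasing $p$ only strengthens (2). ∎

### B.3 Proof of Corollary 3

Assumption 1 holds almost surely, since $\sigma\le\gamma\le1/4$. Condition on the base points and labels.

Let $k:=(d+1)/2$ and $F(x):=\mathbb P(\xi^\top u\le x-1)$ for a unit vector $u$. The density of $F$ is proportional to $(x(2-x))^{k-1}$ on $(0,2)$. Hence, for $x>0$,

$$
\frac{F(x)}{x^k}=c_d\int_0^1v^{k-1}(2-xv)^{k-1}\mathbf 1\{xv<2\}\,dv ,
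$$

which is bounded and nonincreasing in $x$.

Let $h>0$. If $x\ge2kh$, then $F(x+h)\le(1+h/x)^kF(x)\le2F(x)$. Otherwise $F(x+h)\le F((2k+1)h)\le C_dh^k$. So Lemma 9 applies for any $\rho\in(0,1]$, with $\nu_0=C_d(\rho/\sigma)^k$.

Choose $\rho:=n^{-2/(d+3)}$, so that $n\rho^{k-1}=\rho^{-2}$. With $\lambda=1/n$, we get $\nu/(\rho\lambda)=\widetilde O(\rho^{-2})$. Corollary 1 then gives $\widetilde O(1/\rho)$ steps. ∎

## C The stepsize threshold

### C.1 Proof of Theorem 4

With a large stepsize, GD follows a batch perceptron as long as no margin is near zero (Tyurin, 2025; Musat and Boumal, 2026). We build an oscillating orbit of the perceptron with weight decay, and show that GD follows it forever.

The dataset has two large clusters, which are misclassified in turn, and one small cluster, which is always misclassified. A fourth group places the first iterate on the orbit. Wen et al. (2026) use a setup sample for a similar purpose.

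All labels are $+1$, and the base points lie in $\mathbb R^3\subseteq\mathbb R^d$. Put

$$
\theta:=\eta\lambda,\qquad r:=1-\theta,\qquad K:=\lfloor1/(40\theta)\rfloor,\qquad P:=4K,\qquad q:=\lfloor n/4\rfloor/n .
$$

The hypotheses give $n\ge10^4$, $P\ge1000$, $P\theta\in[0.099,0.1]$, $r^P\ge0.9$ and $q\in[0.249,0.25]$.

**A periodic sequence.** For $\beta>0$, define $h_0:=-\beta/2$ and $h_{j+1}:=(h_j+\beta)/r$ for $0\le j\le P-2$. The first increment lies in $[\beta,\beta/r]$, and each later increment is $1/r$ times the preceding one. Hence

$$
(j-\tfrac12)\beta\le h_j\le\tfrac{10}9j\beta .
$$

Each $h_j$ is proportional to $\beta$. We can therefore choose $\beta$ so that $q/2=h_{P-1}+(1+r/2)\beta$. Then

$$
rh_j-\beta=h_{j-1}\quad(1\le j<P),\qquad rh_0-\beta+q/2=h_{P-1}. \tag{9}
$$

The bounds on $h_{P-1}$ give $0.99P\beta\le q/2\le1.12P\beta$. So $P\beta\in[0.11,0.13]$ and $\theta\le\beta\le2\theta$.

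**The base dataset.** Put

$$
\pi:=\lceil8\theta n\rceil/n\in[8\theta,9\theta],\qquad c:=\beta/\pi\in[1/9,1/4],\qquad q':=1-2q-\pi\in[0.49,0.51].
$$

The dataset consists of the following four groups.

| point | fraction of the sample |
|---|---|
| $(1/2,\,0,\,0)$ | $q$ |
| $(0,\,1/2,\,0)$ | $q$ |
| $c\,(-1,\,-1,\,1/20)$ | $\pi$ |
| $(b_1,\,b_2,\,0)$ | $q'$ |

Here

$$
q'b_1:=2h_{4K-1}+\beta-q/2,\qquad q'b_2:=2h_{3K-1}+\beta-q/2 .
$$

Both right sides are at least $(1.5P-2-1.12P)\beta\ge0.04$ and at most $q/2\le1/8$. So $b_1,b_2\in[0.07,0.26]$.

All four points have norm at most $1/2$. Each has inner product at least $1/9$ with $(1,1,60)$, a vector of norm less than 61. Its normalization $w^*$ therefore gives margin at least $1/549\ge2\gamma_0$.

**The reference orbit.** Let $[j]$ denote $j$ modulo $P$. For $t\ge1$, define

$$
v_t:=\big(h_{[-t]},\ h_{[3K-t]},\ \omega_t\big),\qquad \omega_1:=\beta/40,\quad \omega_{t+1}:=r\omega_t+\beta/20 .
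$$

Then $0\le\omega_t\le\beta/(20\theta)\le0.1$ and $\|v_t\|\le1$.

The two indices differ by $K$ or $3K$. So one of the first two coordinates is at least $h_K\ge0.027$, and the other is at least $-\theta$. The four groups have the following margins at $v_t$.

- Each of the first two groups has margin $h_j/2$, where $j$ is its current index. This is negative exactly when $j=0$, and its absolute value is at least $\theta/4$.
- The third group has margin at most $c(-0.027+\theta+0.005)\le-0.002$.
- The fourth group has margin at least $0.07\cdot0.027-\theta\ge0.001$.

Thus $|\bar x_i^\top v_t|\ge\theta/4$ for all $i$ and $t$. By (9) and the choice of $b_1,b_2$,

$$
v_1=\frac1{2n}\sum_i\bar x_i,\qquad v_{t+1}=rv_t+\frac1n\sum_i\mathbf 1\{\bar x_i^\top v_t<0\}\,\bar x_i . \tag{10}
$$

Let $f_k$ be the fraction of base points misclassified by $v_k$. Unrolling (10) and taking the inner product with $w^*$ gives

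$$
\sum_{k=1}^tr^{t-k}f_k\le\frac{v_{t+1}^\top w^*}{2\gamma_0}\le550. \tag{11}
$$

**GD follows the orbit.** Run GD on features with $\|x_i-\bar x_i\|\le\zeta$, and note that $\|x_i\|\le1$. Let $e_t:=w_t/\eta-v_t$. We prove by induction that $\|e_t\|\le\theta/16$ for all $t\ge1$. By (10), $\|e_1\|\le\zeta/2$.

Suppose that the bound holds for $1\le k\le t$. For these $k$,

$$
|x_i^\top w_k/\eta-\bar x_i^\top v_k|\le\|e_k\|+\zeta\le\theta/8 . \tag{12}
$$

So $x_i^\top w_k$ has the sign of $\bar x_i^\top v_k$, and its absolute value is at least $\eta\theta/8=\theta^2/(8\lambda)\ge\Lambda$. The weight $|\ell'(x_i^\top w_k)|$ therefore differs from $\mathbf 1\{\bar x_i^\top v_k<0\}$ by at most $\lambda$.

Subtracting (10) from the rescaled GD update gives $\|e_{k+1}\|\le r\|e_k\|+\lambda+\zeta f_k$. By (11),

$$
\|e_{t+1}\|\le551\zeta+\frac\lambda\theta\le\Big(0.00551+\frac1{64}\Big)\theta\le\frac\theta{16}.
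$$

This completes the induction.

**The objective stays large.** By (12), every point of the third group has margin at most $-\eta/1000$ at every time $t\ge1$. Since $\ell(m)\ge-m$ and $\eta\theta\ge64\Lambda$,

$$
\widetilde L(w_t)\ge\frac{8\theta\eta}{1000}\ge\frac\Lambda2 .
$$

Finally, $\lambda\le\theta^2\le10^{-8}$ gives $\Lambda\ge18$, while $\min\widetilde L\le\widetilde L(0)=\ln2$. ∎

### C.2 Proof of Corollary 4

**Safe stepsizes.** Work on the event of Theorem 3. GD converges for all stepsizes with $\eta\lambda$ up to each of the following levels:

- $\widetilde\Omega(\sigma)$, by Theorem 2 with the spread parameters of Theorem 3;
- $\widetilde\Omega(1/n)$, by Theorem 2 with $\rho=\nu=1$;
- $\Omega(\sqrt\lambda)$, by Theorem 1 with $\rho=\nu=1$.

This proves the lower bound on $\eta_\star$.

**An unsafe stepsize.** Put $\zeta:=\sigma(\sqrt d+\sqrt{2\ln(n/\delta)})$. With probability at least $1-\delta$, all perturbations have norm at most $\zeta$. Let

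$$
\theta_0:=\max\{10^5\zeta,\ 1/n,\ 8\sqrt{\lambda\Lambda}\}=\widetilde O\big(\max\{\sigma,1/n,\sqrt\lambda\}\big).
$$

Suppose that $\theta_0\le10^{-4}$. On the base dataset of Theorem 4, GD with $\eta=\theta_0/\lambda$ converges with probability at most $\delta<1-\delta$. So this stepsize is not safe.

If $\theta_0>10^{-4}$, it suffices to show that $\eta\lambda=2+4/\gamma$ is not safe. Under Assumption 1, $\|w_1\|\ge\eta\gamma/2$. Whenever $\|w_t\|\ge\eta\gamma/2$,

$$
\|w_{t+1}\|\ge(1+4/\gamma)\|w_t\|-\eta\ge\|w_t\|+\eta ,
$$

so GD diverges. In both cases $\eta_\star=O(\theta_0/\lambda)$ for fixed $\gamma$. ∎
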